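# What Does a Small Switching Cost Do to Competing Recommendation Algorithms? Limit Personalization in Markov Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Ma, Ning, and Sun (2024) show that two platforms competing for a freely multi-homing user recommend exactly what is best for her. We add a switching cost $\varepsilon>0$ to their bandit model. Firms observe both beliefs and cannot commit, mass-market content is optimal at sufficiently uninformed beliefs, and firms more patient than the user may not explore past her preferred threshold. We solve for the outcome of every pure Markov equilibrium. The user never switches, and her platform stops personalizing at a threshold set by its rival's information. With identical platforms her entire gain from personalization is below $\varepsilon$, so as the cost vanishes the market converges to no personalization at all. This is worse than monopoly and, when priors are precise enough, worse than competition between myopic algorithms. With unequal platforms and small $\varepsilon$, the winner is determined by a relative-entropy index rather than the Gittins index. For identical platforms, equal discount rates, and small $\varepsilon$, the collapse is also an equilibrium of a short-period game in which the user reacts to each recommendation.

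**Keywords:** bandit, multi-homing, switching cost, recommendation algorithm, personalization, hold-up, competition.

## 1 Introduction

Moving from one content platform to another takes a few seconds, and models of competition for attention usually round this cost down to zero. Cao, Ma, Ning, and Sun (2024), henceforth CMNS, obtain a sharp result under that convention. Each of their two platforms can show safe mass-market content, or niche content that reveals the user's taste. In equilibrium both adopt the algorithm that the user would have chosen herself.

In this paper, we ask whether that conclusion is approximately true when switching is approximately free. For pure Markov equilibria, under the assumptions stated in Sections 3 and 4, it is not.

Two forces are at work. First, showing mass-market content stops all learning. A platform that the user is currently willing to stay with can therefore keep her forever, and keeping her is worth more than any gain from personalizing. Second, what a rival can credibly offer depends on the platform she would leave behind. If that platform still has promising niche content, the rival will be afraid to explore and will offer little. An unexploited profile of the user thus protects its owner, and exploiting it puts the protection at risk.

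We call the resulting behavior *limit personalization*, by analogy with limit pricing. Each firm's beliefs are divided by a ladder of thresholds, spaced so that exploring down one rung is worth $\varepsilon$ to the user. The firm standing higher on its own ladder gets the user. It personalizes until it has fallen to its rival's rung, and then shows mass-market content forever.

Our analysis yields three findings. First, two identical firms leave the user a surplus below $\varepsilon$, however well they know her. They give up exploitation as well as exploration. Second, a better-informed losing firm lowers both the user's welfare and industry profit, although she never visits it. With identical firms, precise priors, and small $\varepsilon$, the forward-looking algorithm helps the user under monopoly and hurts her under competition. Third, as $\varepsilon\to0$, the market goes to the firm with the larger value of an explicit relative entropy. Precise data can then defeat a rival whose content is better.

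Section 2 discusses related work. Section 3 describes the model and the monopoly benchmark, and Section 4 solves the duopoly. Section 5 lets the user react to each recommendation and allows randomization. Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

### Competition Between Learning Algorithms

The learning technology and the monopoly solution are those of CMNS, whose results we cite by the numbering of their December 2022 version. Bergemann and Välimäki (1996) show that price competition for a long-lived buyer yields efficient experimentation. Aridor et al. (2025) find that competition for short-lived users can drive firms to a greedy algorithm. Jagadeesan, Jordan, and Haghtalab (2022) show that competition need not align platforms with users. The distortion here goes beyond greedy behavior, because a firm withholds content that it already believes to be better.

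### Small Frictions

Diamond (1971) shows that an arbitrarily small search cost can replace the competitive price with the monopoly price, and Klemperer (1987) studies the market power created by switching costs. The hold-up in our model is of the same kind. However, a monopolist here wants to personalize, and the friction produces an outcome worse than monopoly for the user and the industry alike. Banks and Sundaram (1994) show that switching costs invalidate index rules for a single decision maker. The loss in her problem vanishes with the cost, whereas ours does not.

### Avoiding and Delaying Information

Agents avoid informative projects to protect their careers in Holmström (1999). Senders time information to hold attention in Knoepfle (2020) and Hébert and Zhong (2022). Our induction over interlocking thresholds follows an idea from the patent race of Harris and Vickers (1985). We are not aware of earlier work in which a firm stops learning in order to keep its rival from learning.

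## 3 Monopoly Model

### 3.1 Information and Learning Process

A firm can recommend mass-market content or one of two types of niche content. Let $\lambda\in[\frac12,1)$ be the probability that the user prefers the more likely niche type. Mass-market content gives the user and the firm a flow payoff $c$ and leaves $\lambda$ unchanged. The more likely niche type gives both the expected flow
$$y(\lambda)=\lambda\alpha+(1-\lambda)(1-\alpha),\qquad \tfrac12<c<\alpha<1 .$$
While niche content is consumed, the belief follows
$$d\lambda_t=\frac{(2\alpha-1)\lambda_t(1-\lambda_t)}{\sqrt{\alpha(1-\alpha)}}\,dW_t ,$$
reflected at $\frac12$. The user discounts at rate $r_u>0$ and the firm at rate $r_f>0$. *Surplus* means discounted payoff in excess of that from mass-market content. The myopic algorithm recommends niche content above $\lambda^*=(c+\alpha-1)/(2\alpha-1)$.

### 3.2 Firm's Decisions

For a discount rate $r$, let $\mu>0$ solve $\mu(\mu+1)=2r\alpha(1-\alpha)/(2\alpha-1)^2$, and define
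$$\phi(\lambda)=\lambda^{-\mu}(1-\lambda)^{1+\mu},\qquad A=\mu(2\alpha-1)+\alpha-c,\qquad \hat\lambda(r)=\frac{\mu(c+\alpha-1)}{A}.$$
The threshold $\hat\lambda(r)$ increases in $r$ and is below $\lambda^*$. When it exceeds $\frac12$, it is the optimal point at which to abandon niche content (CMNS, Lemma 1).

Starting from belief $a\ge x$, recommending niche content until the belief falls to $x$ yields the surplus
$$S_r(a;x)=\frac1r\left[y(a)-c-\big(y(x)-c\big)\frac{\phi(a)}{\phi(x)}\right]=\int_x^a\frac{A\,(t-\hat\lambda(r))}{r\,t(1-t)}\,\frac{\phi(a)}{\phi(t)}\,dt. \tag{1}$$
We set $S_r(a;x)=0$ for $a<x$.

**Lemma 1.** *Let $a>x\ge\max\{\hat\lambda(r),\frac12\}$.*

1. *$S_r(a;x)$ is positive, strictly increasing in $a$, and strictly decreasing in $x$. It tends to $(\alpha-c)/r$ as $a\to1$.*
2. *No policy that keeps the belief in $[x,1)$, terminated at any stopping time, accumulates more surplus than $S_r(a;x)$.*

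*Moreover, if $\hat\lambda(r)>\frac12$, then from any belief below $\hat\lambda(r)$, recommending niche content until a stopping time $\tau>0$ yields negative surplus.*

Write $u=S_{r_u}$ and $v=S_{r_f}$, and let $\hat\lambda_u=\hat\lambda(r_u)$, $\hat\lambda_f=\hat\lambda(r_f)$, and $x_0=\max\{\hat\lambda_u,\hat\lambda_f\}$.

**Assumption 1.** *We have $x_0>\frac12$, and a firm may not recommend niche content at beliefs $\lambda\le\hat\lambda_u$.*

The first part says that mass-market content is sometimes optimal. The second can be read as letting the user opt out of exploration that she does not want. The CMNS equilibrium satisfies it, and our continuous-time proofs use it only when $r_u>r_f$.

A monopolist then uses the threshold $x_0$. From a prior $\lambda_0$, it gives the user the surplus $u(\lambda_0;x_0)$.

## 4 Competition

There are now two firms, each satisfying Assumption 1. Superscripts denote firms. As in CMNS, $\alpha^1$ and $\alpha^2$ may differ, and the user's tastes are independent across platforms. Let $\bar\alpha=\max_j\alpha^j$.

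The platform the user is on is her *host*. Only the host earns profit, and only its belief moves. She chooses her first host freely and pays $\varepsilon$ for each later switch, where
$$0<\varepsilon<\min_j\,(\alpha^j-c)/r_u .$$
Unlike CMNS, we let each firm observe both beliefs. On the equilibrium path the host will use only its rival's prior.

### Strategies and Equilibrium

A state $(j,a,b)$ lists the host $j$, its belief $a$, and the belief $b$ of its rival $i$. The *mirror state* is $(i,b,a)$.

An algorithm specifies, for each $b$, a closed set $M^j(b)$ of beliefs at which host $j$ recommends mass-market content. The user's rule specifies a set $L^j(b)$ of beliefs at which she leaves. All sets are Borel in $(a,b)$. During a visit, the host's belief diffuses until it reaches $M^j(b)$ and then stays there. The user leaves at time $\inf\{t\ge0:\lambda_t\in L^j(b)\}$. Infinitely many switches in finite time give her $-\infty$.

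An *equilibrium* is a profile of such strategies from which no player gains by any deviation, starting from any state. This is pure Markov perfect equilibrium in the sense of Maskin and Tirole (2001). The user's rule does not depend on the item displayed at the current instant, since that item has no payoff consequence to weigh against a lump-sum cost. Section 5 relaxes this.

### 4.1 User's Behavior

Call a state an *exit* if the user leaves at time zero. Call it *frozen* if $a\in M^j(b)\setminus L^j(b)$, and *active* otherwise. For fixed $j$ and $b$, the active beliefs form the complement of $M^j(b)\cup\overline{L^j(b)}$, which is a union of open intervals.

**Lemma 2.** *In every equilibrium, the exit beliefs are exactly $L^j(b)$. Each maximal active interval has a frozen lower endpoint, at or above $x_0^j$. Its upper endpoint is frozen or equals $1$. In particular, the user never switches after time zero.*

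A host can secure $c/r_f$ by freezing the state. The two firms together earn at most $\bar\alpha/r_f$, and $\bar\alpha<2c$. Being host is therefore strictly better than being the rival, and a host that approaches a point of exit prefers to stop short of it.

### 4.2 Duopoly

Starting from $x_0^j$, define firm $j$'s *rungs* by
$$u^j(x^j_{k+1};x^j_k)=\varepsilon,\qquad k=0,1,2,\dots \tag{2}$$
By Lemma 1 the rungs are well defined and increase to $1$. Firm $j$'s *rank* $R^j(\lambda)$ is the largest $k$ with $x_k^j\le\lambda$, and is $0$ if $\lambda<x^j_0$.

**Proposition 1.** *An equilibrium exists. In every equilibrium, the following holds at each state $(j,a,b)$, where $k=R^i(b)$ is the rival's rank.*

1. *If $R^j(a)\ge k$, the user never leaves. The host recommends niche content until its belief is at or below $x^j_k$, and mass-market content thereafter. The user's surplus is $u^j(a;x^j_k)$, the host earns $c/r_f+v^j(a;x_k^j)$, and the rival earns zero.*
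2. *If $R^j(a)<k$, the user leaves at once, except possibly when $b=x^i_k$ and $R^j(a)=k-1$.*

*If the initial ranks differ, the user starts with the firm of higher rank.*

To see how the ladder arises, consider a rival of rank 0. It cannot offer enough to cover the switching cost, so the host behaves as a monopolist.

Now let the rival have rank 1. If the host fell to rank 0, the rival would become a monopolist and would offer at least $\varepsilon$. The host therefore stops at $x_1^j$. But this means that a firm of rank 1 facing another firm of rank 1 offers less than $\varepsilon$, so the user stays. The same reasoning repeats at every rung. A smaller switching cost only makes the rungs finer.

**Corollary 1.1.** *Let the firms be identical, with a common prior $\lambda_0>x_0$. In every equilibrium the user's surplus is less than $\varepsilon$. As $\varepsilon\to0$, industry profit tends to $c/r_f$, and both the discounted time spent on niche content and the probability of receiving it in the long run tend to zero.*

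For example, take $\alpha=0.8$, $c=0.7$, $r_u=r_f=0.6$, and $\lambda_0=0.88$, the parameters of Figures 3 and 4 in CMNS. A monopolist ends up personalizing for about 71% of users. In the duopoly this share vanishes with $\varepsilon$.

The loss is strategic. If both firms were committed to the threshold $x_0$, the user could secure $u(\lambda_0;x_0)$ without ever switching.

**Corollary 1.2.**

1. *While the host's rank remains at least its rival's, each increase in the rival's rank strictly lowers the user's surplus and industry profit. If the rival's rank is positive, both are strictly lower than under the host's monopoly.*
2. *Let the firms be identical, with common prior $\lambda_0>\lambda^*$, and let $\varepsilon<(y(\lambda_0)-c)/r_u$. The user is strictly better off when both firms use the myopic algorithm than in any equilibrium. Under monopoly, she strictly prefers the forward-looking algorithm.*

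Part 2 reverses the ranking in Corollary 5.4 of CMNS, where the forward-looking algorithm always helps the user under competition. A myopic algorithm is a commitment to exploit what the firm knows, and a forward-looking firm loses that commitment. Table 1 summarizes the comparison.

**Table 1: Identical Firms with $\lambda_0>\lambda^*$**

| | Long-run share receiving niche content | User's surplus | Effect of forward-looking algorithms on the user |
|---|---|---|---|
| Monopoly | Positive | $u(\lambda_0;x_0)$ | Positive |
| Duopoly, $\varepsilon=0$ (CMNS) | Positive | First best | Positive |
| Duopoly, small $\varepsilon>0$ | Near zero | Below $\varepsilon$ | Negative |

### 4.3 Who Wins the User?

Let $D(p\Vert q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, and let $A_u^j$ be firm $j$'s constant $A$ at rate $r_u$. Define firm $j$'s *reserve* by
$$B^j(\lambda)=\frac{A^j_u}{r_u}\Big[D\big(\hat\lambda^j_u\Vert\lambda\big)-D\big(\hat\lambda^j_u\Vert x^j_0\big)\Big]\quad\text{for }\lambda\ge x_0^j, \tag{3}$$
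and $B^j(\lambda)=0$ otherwise. The second term in brackets vanishes when $r_u\ge r_f$.

**Proposition 2.** *As $\varepsilon\to0$, $\varepsilon R^j(\lambda)\to B^j(\lambda)$. If $B^1(\lambda_0^1)>B^2(\lambda^2_0)$, then for all small $\varepsilon$, firm 1 has the user forever in every equilibrium. Its stopping threshold converges to the unique $\xi\ge x_0^1$ with*
$$B^1(\xi)=B^2(\lambda^2_0).$$

The winner spends only the amount by which its reserve exceeds its rival's. The Gittins index of firm $j$'s content is bounded by $\alpha^j$, but its reserve grows without bound as its information becomes precise.

**Corollary 2.1.** *Suppose $\alpha^1<y^2(\lambda_0^2)$, so that firm 2's niche content is already better than firm 1's can ever be. If $\lambda_0^1$ is close enough to $1$, then for all small $\varepsilon$ the user never visits firm 2 in any equilibrium.*

Without a switching cost, she would start at firm 2. Here she stays away because she foresees that firm 2 would not deliver its better content while firm 1 remained a threat.

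## 5 Reacting to Each Recommendation

Continuous time has two special features. The user does not react to the current item, and a host's recommendation is immaterial at a state where she leaves at once. We now remove both.

Periods have length $\Delta$. In each period the host displays an item. The user either consumes it, which ends the period, or pays $\varepsilon$ to move to the other firm. That firm then becomes the host and displays an item in turn.

Consumption yields $c\Delta$ or $y^j(\lambda)\Delta$ to the user and the host. A niche item moves the log-odds of the host's belief up or down by
$$\delta^j=(2\alpha^j-1)\sqrt{\frac{\Delta}{\alpha^j(1-\alpha^j)}}.$$
The probability of an upward move is $\frac12+(\lambda-\frac12)\tanh(\delta^j/2)$, so the belief is a martingale. Assumption 1 applies with the discrete-time thresholds.

In a *stationary equilibrium*, firms condition on the state, and the user conditions on the state and the displayed item. All players may randomize, and their choices must be optimal at every such point.

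**Proposition 3.** *Suppose $(\bar\alpha-c)\Delta<\varepsilon$. In every stationary equilibrium, the first host earns at least a share $c/\bar\alpha>\frac12$ of industry profit. The expected number of switches, discounted at $r_f$, is at most $(\bar\alpha-c)/(2c-\bar\alpha)$.*

Neither bound depends on $\varepsilon$. Thus, in every stationary equilibrium, the first host's advantage persists as periods and switching costs shrink, provided $(\bar\alpha-c)\Delta$ stays below $\varepsilon$. The next result shows that the ladder itself survives.

**Proposition 4.** *Let the firms be identical, with log-odds on a common grid $\delta\mathbb Z$, and let $r_u=r_f$. There is $\bar\varepsilon>0$ such that, for every $\varepsilon<\bar\varepsilon$ and all sufficiently small $\Delta$, some stationary equilibrium has the following outcome. The user starts with a firm of highest rank and never switches, and her host stops at its rival's rung. With equal priors, her surplus is at most $\varepsilon$.*

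Here $x_{k+1}$ is the lowest grid point from which exploring down to $x_k$ gives the user a surplus above $\varepsilon$.

## 6 Conclusion

In the CMNS model, the user's ability to leave makes competing platforms serve her perfectly. We find that, when leaving has a small cost and firms cannot commit, the same threat can stop them from using what they know. Among pure Markov equilibria, the frictionless outcome for identical firms is not the limit of nearby markets. The limit is a market without personalization.

This matters for policies that strengthen challengers. In our model, improving the weaker platform's information can harm the user unless it comes with a way for platforms to commit to their algorithms.

Several questions remain open. We have proved uniqueness of the outcome only for pure Markov strategies in continuous time. In discrete time, we have shown that the collapse is an equilibrium under the conditions of Proposition 4, but not that every mixed equilibrium collapses. History-dependent strategies may support other outcomes. With three or more firms, two rivals can restrain each other, so the ladder does not extend directly.

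## Appendix

### Proof of Equation (1) and Lemma 1

Let $\mathcal L$ be the generator of the belief under niche content. Then $\mathcal Ly=0$ and $\mathcal L\phi=r\phi$, and $\phi$ is decreasing and convex with $\phi(1)=0$. This gives the first expression in (1). The second follows from
$$\frac{d}{dt}\,\frac{y(t)-c}{\phi(t)}=\frac{A\,(t-\hat\lambda(r))}{t(1-t)\,\phi(t)}.$$

The integral shows that $S_r$ is positive and strictly decreasing in $x$. If $y(x)\ge c$, the first expression is strictly increasing in $a$. If $y(x)<c$, it is convex in $a$, zero at $x$, and positive above $x$, so it is again strictly increasing. The limit follows from $\phi(1)=0$.

The function $S=S_r(\cdot\,;x)$ is bounded and nonnegative, and solves $\mathcal LS+y-c=rS$. Under any policy that keeps the belief in $[x,1)$, accumulated surplus plus $e^{-rt}S(\lambda_t)$ is therefore a supermartingale. This proves part 2.

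For the last claim, take $S=S_r(\cdot\,;\hat\lambda(r))$. This function is $C^1$ and vanishes below $\hat\lambda(r)$. By Itô's formula, the surplus from a starting belief below $\hat\lambda(r)$ equals
$$-E\big[e^{-r\tau}S(\lambda_\tau)\big]+E\int_0^\tau e^{-rt}\big(y(\lambda_t)-c\big)\mathbb 1\{\lambda_t<\hat\lambda(r)\}\,dt .$$
This is negative because $\hat\lambda(r)<\lambda^*$. ∎

### Proof of Lemma 2

If $a\notin L^j(b)$, the host can recommend mass-market content forever and keep the user. Since total flow profit is at most $\bar\alpha$,
$$a\notin L^j(b)\ \Longrightarrow\ \text{the host earns at least }\frac c{r_f},\text{ and the rival at most }\frac{\bar\alpha-c}{r_f}<\frac c{r_f}. \tag{A1}$$

A state and its mirror cannot both be exits, since the user would pay $\varepsilon$ infinitely often. Applying (A1) to the mirror, the host at an exit earns at most $(\bar\alpha-c)/r_f$. Applying (A1) to the exit itself, every exit belief lies in $L^j(b)$. The converse is immediate.

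Let $e<1$ be an endpoint of a maximal active interval, not belonging to the interval, and suppose it is an exit. As $a\to e$ within the interval, the belief reaches $e$ in a time that tends to zero in probability. The host's payoff then has limit superior at most $(\bar\alpha-c)/r_f$, contradicting (A1). So $e$ is frozen, and the user never leaves from an active state.

It remains to show that no belief $a\le x_0^j$ is active. If $r_u>r_f$, this is Assumption 1. Otherwise $x_0^j=\hat\lambda_f^j>\frac12$, and by openness some belief strictly below $\hat\lambda^j_f$ would be active. By Lemma 1 the host would earn less than $c/r_f$ there, contradicting (A1). ∎

### Proof of Proposition 1

Let $U^j(a,b)$ be the user's equilibrium surplus at $(j,a,b)$, net of switching costs. She can always switch, so
$$U^j(a,b)\ge U^i(b,a)-\varepsilon, \tag{A2}$$
with equality at exits. At frozen states, $U^j=0$.

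Steps 1–3 prove part 1 for both firms by induction on $k$. Fix $k\ge0$, and assume part 1 whenever the rival's rank is below $k$.

**Step 1: An Upper Bound.** *Let $b>x_k^i$, or let $b$ be arbitrary if $k=0$. Then every active interval lies above $x^j_k$, and $U^j(a,b)\le u^j(a;x_k^j)$ at every state that is not an exit. If $k\ge1$, every $a<x_k^j$ is an exit.*

For $k=0$, the claim about intervals is Lemma 2. For $k\ge1$, any $a<x^j_k$ has rank $l<k$. The induction hypothesis gives
$$U^i(b,a)=u^i(b;x^i_l)\ge u^i(b;x^i_{k-1})>\varepsilon .$$
By (A2), $a$ is not frozen. Lower endpoints of active intervals are frozen, so no active interval starts below $x_k^j$, and $a$ is an exit. The bound on $U^j$ follows from Lemma 1, part 2.

**Step 2: The User Stays.** *Let $R^i(b)=k$. Then no $a>x_k^j$ is an exit. If $k=0$, no $a$ at all is an exit.*

Suppose such an $a$ is an exit. Its mirror is not an exit, so Step 1 with the firms exchanged gives
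$$U^j(a,b)\le u^i(b;x^i_k)-\varepsilon=:-\eta<0 . \tag{A3}$$
The same bound holds at every exit belief above $a$.

The user can instead stay with firm $j$ forever. At beliefs in $M^j(b)$ this yields zero, so $a\notin M^j(b)$. Let $J$ be the component of the complement of $M^j(b)$ that contains $a$. If $J$ contained an active belief, then by Lemma 2 its active interval would be all of $J$. Hence $J$ consists of exits.

By (A3), staying forever from any $a'\in J$ with $a'\ge a$ yields at most $-\eta$. But as $a'\uparrow\sup J$, that payoff tends to $0$ if $\sup J<1$, and to $(\alpha^j-c)/r_u$ if $\sup J=1$. This is a contradiction.

**Step 3: The Host's Threshold.** Let $R^i(b)=k$ and $a>x_k^j$. By Step 2, the host can recommend niche content down to any $x\in(x_k^j,a)$ without losing the user. This earns $c/r_f+v^j(a;x)>c/r_f$, so $a$ is not frozen. Hence $(x_k^j,1)$ lies in an active interval $(e,1)$, where $e$ is frozen and $x_0^j\le e\le x^j_k$.

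If $k=0$ or $b>x^i_k$, Step 1 gives $e=x_k^j$. When $k=0$, beliefs below $x_0^j$ are neither exits nor active, so they are frozen.

The remaining case is $k\ge1$ and $b=x_k^i$. Take $a\in(x^j_k,x^j_{k+1})$. By the case just proved, with the firms exchanged, the state $(i,b,a)$ is frozen. Then (A2) gives $u^j(a;e)\le\varepsilon$. Letting $a\uparrow x^j_{k+1}$,
$$u^j(x^j_{k+1};e)\le\varepsilon=u^j(x^j_{k+1};x^j_k).$$
Since $u^j$ is strictly decreasing in its threshold, $e=x^j_k$. This completes the induction.

**Step 4: Trailing Hosts.** Let $R^j(a)<k=R^i(b)$. If $b>x_k^i$, Step 1 shows that $a$ is an exit. If $b=x^i_k$ and $R^j(a)\le k-2$, Step 1 with index $k-1$ shows the same. This proves part 2.

At an exit, starting with firm $i$ is better by $\varepsilon$. In the exceptional case, if the state is not an exit, Step 1 with index $k-1$ gives
$$U^j(a,b)\le u^j(a;x_{k-1}^j)<\varepsilon=U^i(b,a).$$
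In all cases the user strictly prefers to start with firm $i$.

**Step 5: Existence.** With $k=R^i(b)$, set
$$M^j(b)=[\tfrac12,x^j_k],\qquad L^j(b)=\{a:R^j(a)<k\}.$$
The user's surplus is $u^j(a;x_k^j)$ if $R^j(a)\ge k$, and $u^i(b;x^i_{R^j(a)})-\varepsilon$ otherwise. This function $U$ is bounded and nonnegative. It also satisfies (A2):

- With equal ranks, the right side of (A2) is negative.
- With $R^j(a)>k$, the right side equals $U^j(a,b)-2\varepsilon$.
- With $R^j(a)<k$, (A2) holds with equality.

While the user stays, either the state is constant with zero flow surplus, or $U$ solves $\mathcal LU+y^j-c=r_uU$. Under any switching policy, accumulated net surplus plus discounted $U$ is therefore a supermartingale. It is a martingale under her prescribed rule, so that rule is optimal.

Now consider a host with $R^j(a)\ge k$. If $k=0$, it is a monopolist and $x_0^j$ is optimal. If $k\ge1$, it keeps the user only while its belief is at least $x^j_k$. Once she leaves, its rank is at most $k$, so she never returns. By Lemma 1, no deviation earns more than $c/r_f+v^j(a;x^j_k)$. A host of lower rank loses the user at once whatever it does, and a firm that is not the host has no move. ∎

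### Proof of Proposition 2 and the Corollaries

Fix $\Lambda\in(x_0,1)$. For small $d>0$, the function $u(x+d;x)$ is continuous and positive on $[x_0,\Lambda]$. Hence the gaps $x_{l+1}-x_l$ with $x_l\le\Lambda$ tend to zero uniformly as $\varepsilon\to0$. The largest ratio $\theta_\varepsilon$ among the corresponding $\phi(x_l)/\phi(x_{l+1})$ therefore tends to $1$.

Differentiating (3) gives $B'(t)=A_u(t-\hat\lambda_u)/(r_ut(1-t))$. By (1) and (2),
$$\varepsilon\le B(x_{l+1})-B(x_l)\le\theta_\varepsilon\,\varepsilon .$$
Summing over rungs, for every $\lambda\le\Lambda$,
$$\varepsilon R(\lambda)\le B(\lambda)\le\theta_\varepsilon\,\varepsilon\,\big(R(\lambda)+1\big).$$
So $\varepsilon R\to B$ uniformly on $[\frac12,\Lambda]$.

If $B^1(\lambda^1_0)>B^2(\lambda_0^2)$, firm 1 has the higher rank for small $\varepsilon$, and Proposition 1 applies. With $k=R^2(\lambda^2_0)$, both $B^1(x^1_k)-\varepsilon k$ and $\varepsilon k-B^2(\lambda_0^2)$ tend to zero. Since $B^1$ is continuous and strictly increasing above $x_0^1$, we obtain $x_k^1\to\xi$. Corollary 2.1 follows because $B^1(\lambda)\to\infty$ as $\lambda\to1$.

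For Corollary 1.1, let $k=R(\lambda_0)$. Then $u(\lambda_0;x_k)<\varepsilon$, and $x_k\to\lambda_0$ as $\varepsilon\to0$. The discounted time on niche content is $(1-\phi(\lambda_0)/\phi(x_k))/r$. The probability of never stopping is $(\lambda_0-x_k)/(1-x_k)$, because the belief is a martingale. Both tend to zero, as does $v(\lambda_0;x_k)$.

Part 1 of Corollary 1.2 follows from Lemma 1. For part 2, staying with one myopic firm gives the user $u(\lambda_0;\lambda^*)=(y(\lambda_0)-c)/r_u>\varepsilon$. Under monopoly, $u(\lambda_0;x_0)>u(\lambda_0;\lambda^*)$ because $x_0<\lambda^*$. ∎

### Proof of Proposition 3

Let $\beta=e^{-r_u\Delta}$ and $\beta_f=e^{-r_f\Delta}$. For fixed beliefs, let $U^j$ be the user's surplus with host $j$, before an item is displayed. Then $U^j\ge U^i-\varepsilon$, and
$$(1-\beta)U^j\le(\bar\alpha-c)\Delta<\varepsilon. \tag{A4}$$
Call host $j$ *secure* if $\beta U^j>U^i-\varepsilon$. A secure host's mass-market item is accepted for sure, so it earns at least $C_f=c\Delta/(1-\beta_f)$. By (A4), $U^j\ge U^i$ implies that $j$ is secure. In particular, the first host is secure. Industry profit is at most $\bar\alpha C_f/c$, which gives the bound on shares.

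We claim that every switch in equilibrium leads to a secure host. Suppose the user leaves $j$ with positive probability and $i$ is not secure. Then
$$\beta U^i\le U^j-\varepsilon\le U^i ,$$
so $U^i\ge0$ and $U^j>0$. By (A4), $U^i<\beta U^i+\varepsilon\le U^j$, so $j$ is secure. The switch must therefore follow a niche item. But then $U^j$ is an average of $\beta U^j$ and $U^i-\varepsilon$, both of which are below $U^j$. This is a contradiction.

Let $T$ be the period of the first switch, starting from a secure host. The rival earns at least $E[\beta_f^T]\,C_f$ and at most $(\bar\alpha-c)C_f/c$. Hence $E[\beta_f^T]\le q:=(\bar\alpha-c)/c<1$. Iterating, the discounted number of switches is at most $q/(1-q)$. ∎

### Proof of Proposition 4

**Step 1: Notation and Estimates.** We identify beliefs with their log-odds. A prime denotes the next belief after a niche item, and $p$ is the probability of an upward move. Write $r$ for the common discount rate, and let
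$$\beta=e^{-r\Delta},\quad \kappa=\frac{\Delta}{1-\beta}\ge\frac1r,\quad C=c\kappa,\quad P=\alpha-c,\quad Q=c+\alpha-1 .$$
Let $m>0$ solve $\beta\cosh((m+\frac12)\delta)=\cosh(\delta/2)$. As $\Delta\to0$, $m\to\mu$ and $\kappa\to1/r$.

In this proof, $\phi(z)=(1-\lambda)e^{-mz}$, which satisfies $\beta E\phi(z')=\phi(z)$. The surplus from exploring from $a$ down to $x$ is
$$u(a;x)=\kappa\,\phi(a)\,[f(a)-f(x)],\qquad f(z)=\frac{y-c}{\phi}=Pe^{(m+1)z}-Qe^{mz}.$$
The function $f$ decreases up to a point $z^*$ and then increases. The threshold $x_0$ is its largest minimizer on the grid. It lies within $\delta$ of $z^*$ and is positive for small $\Delta$.

As in Lemma 1, on the grid above $x_0$, $u$ is positive, increasing in $a$, and decreasing in $x$. For $x\le\tilde x\le b$,
$$u(b;x)=u(b;\tilde x)+\frac{\phi(b)}{\phi(\tilde x)}\,u(\tilde x;x). \tag{A5}$$
We use three further facts.

(a) *We have $\phi(x+d)/\phi(x)\ge e^{-(m+1)d}$ and $u(x+d;x)\le Kd$, where $K=\kappa(m+2)$.* These follow from $-(\ln\phi)'=m+\lambda$ and $dy/dz\le1$.

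(b) *Given $\bar w>0$, consecutive rungs are at most $\bar w$ apart if $\varepsilon$ is small and then $\Delta$ is small.* Indeed,
$$u(x+d;x)=\kappa\,\lambda(x+d)\,(m+1)P\int_0^de^{-(m+1)(d-t)}\big(1-e^{z^*-x-t}\big)\,dt .$$
For fixed $d>0$ and small $\Delta$, this is bounded away from zero uniformly in $x\ge x_0$.

(c) *We have $\beta Ef(z')\ge f(z)$ at grid points $z>x_0$.* Since $p\ge\frac12$ and $f(z+\delta)\ge f(z-\delta)$,
$$Ef(z')\ge\bar f:=Pe^{(m+1)z}\cosh((m+1)\delta)-Qe^{mz}\cosh(m\delta).$$
If $f(z)>0$, then $\bar f\ge f(z)\cosh((m+1)\delta)\ge f(z)/\beta$. If $f(z)\le0$, write $f(z+\delta)\ge f(z-\delta)$ as
$$Pe^{(m+1)z}\sinh((m+1)\delta)\ge Qe^{mz}\sinh(m\delta).$$
The identity $\cosh t-1=\sinh t\,\tanh(t/2)$ then gives $\bar f\ge f(z)\ge f(z)/\beta$.

We choose $\bar w$ small, then $\varepsilon$, and then $\Delta$, as required below.

**Step 2: Construction.** Let the rival's belief $b$ have rank $k$. If the host's rank is at least $k$, the host displays a niche item exactly when $a>x_k$. The user accepts the prescribed item and responds optimally to the other one. Her surplus is $u(a;x_k)$, and the host's value is $C+u(a;x_k)$.

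Suppose instead that $k\ge1$ and $a<x_k$. Leaving gives the host zero and gives the user
$$O(a)=u(b;x_{R(a)})-\varepsilon>0 .$$
At $a\le x_0$ only mass-market content is available, and she leaves. Let $\ell=x_0$ if $k=1$, and $\ell=x_{k-1}-\delta$ otherwise. We prescribe that she leaves at $\ell$ after either item.

The remaining beliefs below $x_k$ define a finite game between the user and the host. In this game, leaving pays $(O,0)$ and reaching $x_k$ pays $(0,C)$. Every finite discounted stochastic game has a stationary equilibrium (Fink 1964). We apply this with each period split into its two moves, and denote the resulting values by $U(a)$ and $V(a)$.

It remains to rule out one-step deviations when the host's rank is at least $k$, and at $\ell$.

**Step 3: The User Stays with the Leader.** By (A5), $O(a)\le u(b;a)$ for $x_0\le a<x_k$. Also $u(b;a)\ge0$ for $x_0\le a\le x_k$. By (c), for $x_0<a<x_k$,
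$$(y(a)-c)\Delta+\beta Eu(b;a')-u(b;a)=(y(a)-y(b))\Delta-\kappa\phi(b)\big[\beta Ef(a')-f(a)\big]\le0 .$$
Thus $u(b;\cdot)$ dominates the value of leaving and of accepting either item. Therefore
$$U(a)\le u(b;a)\le u(b;x_{R(a)})\qquad\text{for }x_0\le a<x_k . \tag{A6}$$
For $a<x_0$, we have $U(a)=u(b;x_0)-\varepsilon$.

So the user weakly prefers to start with the firm of higher rank, and loses at least $\varepsilon$ by leaving it. She accepts its prescribed item. She also accepts a mass-market item from it, because $(1-\beta)u\le(\alpha-c)\Delta<\varepsilon$. With equal ranks, switching is worth at most zero, so accepting either of these items is again optimal.

**Step 4: The Host Stops at the Rung.** At $a>x_k$, a mass-market item only postpones a nonnegative surplus. For $k=0$ there is no other deviation, so let $k\ge1$.

At each $a\in(\ell,x_k)$, we have $V(a)\le\Delta+EV(a')$. If the host displays niche items with positive probability, this holds because $V(a)$ is the value of doing so. Otherwise the user leaves, since $O(a)>0$, and $V(a)=0$.

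Put $w=x_k-\ell\le2\bar w$ and $t=x_k-a$, and define
$$H(a)=C\left(1-\frac t{2w}-\frac{t^2}{2w^2}\right).$$
Then $H=V$ at $\ell$ and at $x_k$. Since $0\le2p-1\le\delta/2$ and $\delta^2$ is proportional to $\Delta$, for small $\bar w$ we have
$$EH(a')-H(a)\le C\delta^2\left(\frac3{4w}-\frac1{2w^2}\right)\le-\Delta .$$
The discrete maximum principle gives $V\le H<C$ on $[\ell,x_k)$.

Suppose the host deviates to a niche item at $x_k$. If the user rejects it, she never returns. If she accepts it, then by (a) the host earns at most
$$C+\Delta+K\delta-(1-p)\frac{C\delta}{2w}.$$
This is below $C$ for small $\bar w$ and $\Delta$.

**Step 5: Leaving at $\ell$ Is Optimal.** Only the case $\ell>x_0$ needs proof, so $k\ge2$. Write $O_*=O(x_{k-1})$.

Since $V(x_{k-1})<C$, a mass-market item is not accepted for sure at $x_{k-1}$. Hence $\beta U(x_{k-1})\le O_*$. By (A6), (A5), and (a),
$$U(\ell-\delta)\le u(b;\ell-\delta)\le O_*+\varepsilon+2K\delta .$$
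As $1-p\le\frac12$, accepting a niche item at $\ell$ is worth at most $O_*+\varepsilon/2+K\delta+\Delta$.

On the other hand, $b$ is within two rungs of $x_{k-1}$. By (A5), (a), and (b),
$$O(\ell)-O_*=\frac{\phi(b)}{\phi(x_{k-1})}\,u(x_{k-1};x_{k-2})>\varepsilon\,e^{-2(m+1)\bar w}\ge\tfrac34\varepsilon .$$
For small $\Delta$, she therefore rejects a niche item. She also rejects a mass-market item, because $\beta O(\ell)<O(\ell)$.

The profile is thus an equilibrium. With equal priors of rank $k$, the user's surplus is $u(\lambda_0;x_k)\le\varepsilon$, by the definition of the rungs. ∎
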